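# Jointly Trained Kernel Machines Can Misclassify Most of Their Training Set and Still Generalize

Claude

*Autonomous unpublished manuscript*

***Abstract*—For error correcting output codes (ECOC) of independently trained kernel machines, the analysis of Passerini, Pontil, and Frasconi places the leave-one-out (LOO) error between the training error and a bound computed from one training run. We ask how much of this survives when three or more classes are trained jointly. We consider convex, symmetric, nonincreasing losses of the margins that stay away from their infimum on mistakes. The lower inequality survives exactly when the loss is constant on the decision boundary, as the Crammer–Singer loss is. Every other such loss admits data sets of $\ell$ points with $\ell-6$ training errors and no LOO error. The upper inequality fails too if the loss is differentiable at the origin, which covers softmax regression, the Weston–Watkins machine, and every calibrated loss in our class. For these losses, given enough classes and examples, we construct a linearly separable distribution on which the exact regularized minimizer has expected training error at least $1-\varepsilon$ and expected test error at most $\varepsilon$. For softmax and Weston–Watkins, three classes suffice for a training error of 3% with arbitrarily small test error. All the examples depend on the sample size and use the linear kernel on inputs of very unequal norms.**

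***Index Terms*—Error correcting output codes, kernel machines, leave-one-out error, multiclass classification, softmax regression.**

## I. Introduction

A classifier is expected to do at least as well on an example it has seen as it would have done without seeing it. For binary kernel machines with a convex nonincreasing loss, this is a theorem. Removing an example cannot increase its margin, and by an inequality of Jaakkola and Haussler [3] it decreases the margin by no more than the example's own term in the kernel expansion. Passerini, Pontil, and Frasconi [7] used these two facts to study ECOC. Their analysis gives

$$\text{training error}\;\le\;\text{LOO error}\;\le\;\text{a bound from one training run}.\tag{1}$$

They train the binary classifiers independently, and they suggest that some of their results may extend to classifiers trained together. Softmax regression and the multiclass support vector machines of Weston and Watkins [12] and of Crammer and Singer [2] are of this second kind.

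We examine the extension from two sides: which joint losses obey (1) on every data set, and whether a failure can be typical under random sampling.

On the first question, we find a dichotomy among convex, symmetric, monotone margin losses that penalize every mistake. A loss that is constant on the decision boundary always obeys the left inequality. With three or more classes, every other loss violates it by $1-6/\ell$ on some data set of size $\ell$. All calibrated losses in this class fall in the second group, and they also violate the right inequality by at least $1-6/\ell$. Thus adding a correctly labeled example can be the very reason that it is misclassified. This resembles Moulin's theorem [6] that Condorcet-consistent voting rules can punish a voter for taking part.

On the second question, we show that the failure can affect almost all of an independent sample. If the loss is differentiable at the origin and there are enough classes, the machine can be wrong on 99% of its training examples and right on 99% of fresh ones. The labels are noiseless and the optimization is exact. The distribution is built for the given sample size, and its inputs have very unequal norms.

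The closest result we know is the *benign underfitting* of Koren *et al.* [5]. They construct convex problems on which one-pass stochastic gradient descent has small population risk and large empirical risk. Their construction, like ours, stores information about the sample in the weights. It depends on the algorithm failing to minimize the empirical objective, and they note that the algorithm therefore cannot be viewed as regularized empirical risk minimization. We obtain the reversal for regularized empirical risk minimization itself, with standard losses and with performance measured by classification error. Kearns and Ron [4] identified an approximate form of the left inequality in (1) as a hypothesis for their bounds on the accuracy of the LOO estimate. Our examples show that even softmax regression need not satisfy it. Upper bounds on the expected error of joint machines, such as those of Zhang [13], are unaffected.

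Section II fixes the setting. Section III treats fixed data sets, and Section IV treats random samples. Section V works through a small example. The proofs are collected in the Appendix.

## II. Background on Multiclass Kernel Machines

Let $(x_i,y_i)$, $i=1,\dots,\ell$, be a training set with labels in $\{1,\dots,Q\}$. We write $\mathbf f$ for the machine trained on all the examples, and $\mathbf f^i$ for the machine obtained by dropping the $i$th loss term from the objective. A tie involving the true class counts as an error. None of our counterexamples depends on this convention.

Three error rates will be compared:

- $E_{\rm emp}$ is the fraction of indices $i$ misclassified by $\mathbf f(x_i)$.
- $E_{\rm loo}$ is the fraction misclassified by $\mathbf f^i(x_i)$.
- $E_{\rm del}$ is the fraction misclassified when the $i$th term is deleted from the kernel expansion of $\mathbf f(x_i)$, without retraining.

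### A. Independent Training

Consider a binary machine $f=\sum_j\alpha_jy_jK(x_j,\cdot)$ with labels $\pm1$ and a convex nonincreasing loss. Lemma 1.1 of [7] states that

$$y_if(x_i)-\alpha_iK(x_i,x_i)\le y_if^i(x_i)\le y_if(x_i).$$

In an ECOC with a nonincreasing decoding loss, the multiclass margin of an example is nondecreasing in each of its binary margins. Hence

$$E_{\rm emp}\le E_{\rm loo}\le E_{\rm del}.\tag{2}$$

The right inequality is Theorem 4.1 and Corollary 4.1 of [7].

### B. Joint Training

A jointly trained machine $\mathbf f=(f_1,\dots,f_Q)$ minimizes

$$\frac12\sum_{q=1}^Q\|f_q\|_K^2+C\sum_{i=1}^{\ell}\psi\big(m(y_i,\mathbf f(x_i))\big),\qquad m(y,v)=(v_y-v_q)_{q\ne y},\tag{3}$$

and predicts the class with the largest score. Wang and Scott [10] study losses written in this form. The solution is $\mathbf f=\sum_i\alpha_iK(x_i,\cdot)$, where

$$\alpha_i=\sum_{q\ne y_i}\lambda_{iq}(e_{y_i}-e_q),\qquad \lambda_i\in-C\,\partial\psi\big(m(y_i,\mathbf f(x_i))\big),\tag{4}$$

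and $e_1,\dots,e_Q$ is the standard basis of $\mathbb R^Q$. Thus $E_{\rm del}$ is computed from the vectors $\mathbf f(x_i)-K(x_i,x_i)\alpha_i$.

We call $\psi:\mathbb R^{Q-1}\to\mathbb R$ *admissible* if it meets two conditions.

**(A1)** It is convex, symmetric, and nonincreasing in each argument, with infimum $0$.

**(A2)** $\psi_0:=\inf\{\psi(m):\min_qm_q\le0\}>0$.

We call it *flat* if it is constant on the decision boundary $\{m:\min_qm_q=0\}$. The three losses in Table I are admissible.

**TABLE I.** Three joint losses, for $Q\ge3$

| Loss | $\psi(m)$ | Flat | Differentiable at $0$ |
|---|---|---|---|
| Softmax | $\log(1+\sum_qe^{-m_q})$ | no | yes |
| Weston–Watkins | $\sum_q(1-m_q)_+$ | no | yes |
| Crammer–Singer | $\max_q(1-m_q)_+$ | yes | no |

For a probability vector $p$, let $R_p(v)=\sum_yp_y\psi(m(y,v))$. The loss is *calibrated* [9] if

$$\inf\{R_p(v):v_q=\max_rv_r\}>\inf_vR_p(v)\quad\text{whenever }p_q<\max_yp_y.$$

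We use the following auxiliary fact, whose binary case is in [1].

*Proposition 2.1:* A calibrated loss satisfying (A1) is admissible and differentiable at $0$. If $Q\ge3$, an admissible loss that is differentiable at $0$ is not flat.

## III. The LOO Error on a Fixed Data Set

From now on $C>0$ is arbitrary and fixed. Every counterexample uses the linear kernel and may depend on $\psi$, $C$, and $\ell$. We begin with the left inequality in (2).

*Theorem 3.1:* Let $Q\ge3$ and let $\psi$ be admissible.

(a) If $\psi$ is flat, then for every kernel and every data set, each training error is a LOO error.

(b) If $\psi$ is not flat, then for every $\ell\ge8$ there is a linearly separable data set of size $\ell$ in $\mathbb R^3$ with

$$E_{\rm emp}=1-\frac6\ell,\qquad E_{\rm loo}=0.$$

By Proposition 2.1, part (b) applies to every calibrated loss satisfying (A1). For these losses the bound of [7] also fails, and by as much.

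*Theorem 3.2:* Let $Q\ge3$ and let $\psi$ be admissible and differentiable at $0$. For every $\ell\ge5$ there is a data set of size $\ell$ in $\mathbb R^3$ with

$$E_{\rm del}\le\frac3\ell,\qquad E_{\rm loo}\ge1-\frac3\ell.$$

Three comments help to place these results.

- **Loss and classification.** Adding an example never increases its own loss. With three classes, however, the loss can fall because the example gains against a distant class, even as it loses against the nearest one. Flatness prevents this exchange from causing a mistake.
- **Independent and joint training.** One-versus-all logistic regression is calibrated and obeys (2). For $Q\ge3$, no joint loss satisfying (A1) has both properties. This complements the stability argument for one-versus-all schemes in [7].
- **The role of monotonicity.** Regularized least squares on the targets $e_{y_i}$ is calibrated. It satisfies $\mathbf f(x_i)=(1-h_i)\mathbf f^i(x_i)+h_ie_{y_i}$ with $0\le h_i<1$, so $E_{\rm emp}\le E_{\rm loo}$. The monotonicity assumption therefore cannot simply be dropped.

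## IV. Training and Test Error on Random Samples

The data sets of Section III are finely balanced: one example changes the prediction at almost all the others. A random sample would rarely have exactly the required counts. We now show that the reversal of training and test error persists under independent sampling. The *test error* is the probability of misclassifying a fresh example from the same distribution.

### A. Many Classes

*Theorem 4.1:* For every $\varepsilon\in(0,1/2)$ there is an integer

$$Q_0=\exp\big(O(\varepsilon^{-1}\log^2(1/\varepsilon))\big)$$

with the following property. Let $Q\ge Q_0$, let $\psi$ be admissible and differentiable at $0$, and let $\ell$ be sufficiently large. Then there is a finitely supported, linearly separable distribution, in dimension at most $\ell$, for which

$$\mathbb E\,E_{\rm emp}\ge1-\varepsilon,\qquad \mathbb E\,E_{\rm loo}\le\varepsilon,\qquad \mathbb E[\text{test error}]\le\varepsilon.$$

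The construction divides the sample among many small cells. In a typical cell, the optimal weights record which inputs were observed. One competing class is assigned to each possible record. It overtakes the true class only when that record occurs, and only on the inputs the record lists.

### B. Three Classes

The number of classes in Theorem 4.1 is large. For two standard losses, three classes already give a constant training error with a test error as small as desired.

*Theorem 4.2:* Let $Q\ge3$, let $\psi$ be the softmax or Weston–Watkins loss, and let $\varepsilon>0$. For every $\ell\ge\ell_0(\varepsilon)$ and every $\delta>0$ there is a bounded, linearly separable distribution in dimension $O(\ell)$ such that, with probability at least $1-\varepsilon$,

$$E_{\rm emp}\ge0.03\qquad\text{and}\qquad\text{test error}\le\delta.$$

Since $\delta$ is chosen after $\ell$, one may take $\delta=2^{-\ell}$. We have not optimized the constant $0.03$.

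## V. A Worked Example

All the constructions mix *heavy* examples, whose inputs are scaled up, with *light* examples, whose inputs are scaled down. For a loss differentiable at $0$, Lemma A.1 gives a simple rule for the limiting classifier. Let the weight vector of each class be the sum of its light inputs. Then project the weights onto the cone where all heavy examples have nonnegative margins.

Take softmax regression with $Q=3$ and the following data, listed before scaling:

- two heavy copies each of $(1,0,0)$ and $(-1,1,0)$, with label 2;
- two light copies of $(0,0,1)$, with label 1;
- $n$ light copies of $x=(1,\frac1{14},\frac1{15})$, with label 1.

The projected weights are

$$p_1=\Big(\frac{3n}7,\frac n{14},2+\frac n{15}\Big),\qquad p_2=\Big(\frac{3n}7,\frac n7,0\Big),\qquad p_3=\Big(\frac n7,-\frac n7,0\Big).$$

Each copy of $x$ raises class 1 along the first axis. The first heavy input forces class 2 to follow. The second then forces class 2 up along the second axis, where it outruns class 1. As a result,

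$$(p_1-p_2)\cdot x=\frac{5880-29n}{44100}.$$

This is positive for $n=202$ and negative for $n=203$. With $n=203$ and sufficiently separated scales, the machine misclassifies 203 of its 209 training examples and makes no LOO error.

## VI. Conclusion

The two-sided control of the LOO error in [7] does not extend to joint training in general. Among admissible losses, its lower half holds exactly for the flat ones, and both halves fail for every calibrated one when $Q\ge3$. With enough classes, the training error of a calibrated admissible machine can exceed its test error by an amount arbitrarily close to one.

Our constructions make $C\max_iK(x_i,x_i)$ large and use a kernel whose diagonal varies widely. They leave open whether similar reversals occur when this product is below one, or with the Gaussian kernel. We also do not know whether the number of classes in Theorem 4.1 must grow as $\varepsilon\to0$.

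## Appendix

We absorb $C$ into $\psi$ and write $\mathbf f(x)=Wx$. Matrix norms are Frobenius norms. Let $\varphi(m)=\psi'(0;m)$ be the directional derivative of $\psi$ at the origin. It is sublinear and nonincreasing. For an admissible loss, $t\mapsto\psi(t\mathbf 1)$ is convex and decreases from $\psi(0)>0$ toward $0$. Therefore

$$\varphi(\mathbf 1)<0,\qquad \psi(t\mathbf 1)<\psi(0)\quad\text{for }t>0.\tag{5}$$

A *design* is a finite list of examples, each marked light or heavy. At scale $\rho$ we divide the light inputs by $\rho$ and multiply the heavy inputs by $R=R(\rho)\ge\rho$, chosen so that $\psi(R\rho^{-2}\mathbf 1)\le\rho^{-3}$. Let $W_\rho$ be the machine trained on the scaled examples. In terms of the unscaled inputs, define

$$\mathcal K=\{U:m(y,Uz)\ge0\text{ for all heavy }(z,y)\},\qquad \Phi(U)=\tfrac12\|U\|^2+\sum_{\rm light}\varphi\big(m(y_i,Ux_i)\big).$$

The next lemma combines two familiar limits. Strong regularization linearizes the loss, while weak regularization enforces separation (compare [8]).

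*Lemma A.1:* Let $\psi$ be admissible, and suppose some matrix $U^\circ$ has all margins at least $1$ on the heavy examples. As $\rho\to\infty$:

(a) $\rho W_\rho$ converges to the minimizer $U^*$ of $\Phi$ on $\mathcal K$.

(b) The multipliers $\lambda_i$ of the heavy examples tend to $0$, and these examples are eventually classified correctly.

(c) If $\psi$ is differentiable at $0$, then $U^*=\chi\Pi P$, and $\alpha_i\to\chi\Pi e_{y_i}$ for each light example. Here $\chi>0$ is a constant, $\Pi=I-\mathbf 1\mathbf 1^\top/Q$, and $P$ is the Euclidean projection of $F=\sum_{\rm light}e_{y_i}x_i^\top$ onto $\mathcal K$.

*Proof:* The matrix $U_\rho=\rho W_\rho$ minimizes

$$\Phi_\rho(U)=\tfrac12\|U\|^2+\rho^2\sum_{\rm light}\Big[\psi\big(\rho^{-2}m(y_i,Ux_i)\big)-\psi(0)\Big]+\rho^2\sum_{\rm heavy}\psi\big(R\rho^{-1}m(y_i,Ux_i)\big).$$

Convexity and nonnegativity of $\psi$ give $\Phi_\rho\ge\Phi$. If $U$ has positive margins on the heavy examples, the choice of $R$ gives $\Phi_\rho(U)\to\Phi(U)$. Taking $U=U^*+\eta U^\circ$ and then $\eta\downarrow0$, we obtain

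$$\limsup_{\rho\to\infty}\Phi(U_\rho)\le\Phi(U^*).\tag{6}$$

Hence $U_\rho$ is bounded. The margins of the scaled light examples tend to $0$, so their coefficients $\alpha_i$ are bounded. By (4),

$$U_\rho=\sum_{\rm light}\alpha_ix_i^\top+\rho R\sum_{\rm heavy}\alpha_ix_i^\top.\tag{7}$$

All $\lambda_{iq}$ are nonnegative. Taking the inner product of (7) with $U^\circ$ thus shows that $\rho R\sum_{\rm heavy}\sum_q\lambda_{iq}$ is bounded. The heavy multipliers therefore tend to $0$.

Choose $t>0$ with $\psi(t\mathbf 1)\le\psi_0/2$. If $\min_qm_q=-b\le0$, the convex function $s\mapsto\psi(m+s\mathbf 1)$ drops by at least $\psi_0/2$ on $[b,b+t]$. Every $\lambda\in-\partial\psi(m)$ then satisfies $\sum_q\lambda_q\ge\psi_0/(2t)$. This proves (b). In particular $U_\rho\in\mathcal K$ eventually, so (6) and strong convexity give (a).

For (c), symmetry and (5) give $\nabla\psi(0)=-(\chi/Q)\mathbf 1$ with $\chi>0$. Subgradients converge to the gradient at a point of differentiability, so $\alpha_i\to\chi\Pi e_{y_i}$. Also, $\Phi(U)=\frac12\|U-\chi\Pi F\|^2$ up to a constant. The cone $\mathcal K$ is invariant under adding one vector to every row. Projection onto it therefore commutes with $\Pi$ and with positive scaling. □

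Scaling an input does not change its predicted class. Thus a nonzero margin of $U^*$, or of $P$ in case (c), determines the sign of the actual margin for large $\rho$. To identify a projection we use the usual optimality condition: $P\in\mathcal K$, and $P-F$ is a nonnegative combination of matrices

$$(e_y-e_q)z^\top\quad\text{with }(z,y)\text{ heavy and }(Pz)_y=(Pz)_q.\tag{8}$$

Below, $\mathbf a,\mathbf b,\mathbf c$ is the standard basis of $\mathbb R^3$. A *probe* is a light example of class 1 whose classification we wish to control.

*Proof of Proposition 2.1:* Calibration at $p=e_y$ gives (A2).

Let $h_p(v)=\sum_yp_y\varphi(m(y,v))$ on $H=\{v:\sum_qv_q=0\}$. For uniform $p$, this function is sublinear and invariant under permutations. The permutations of any $v\in H$ sum to zero, so $h_p\ge0$.

If $h_p$ were positive on the unit sphere of $H$, it would remain so for nearby nonuniform $p$. Then $v=0$ would minimize $R_p$, contradicting calibration. So, for uniform $p$, we have $h_p(v)=0$ at some nonzero $v\in H$. The permutations of $v$ span $H$ and sum to zero, so they generate $H$ as a convex cone. Hence $h_p\equiv0$.

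Each term $\varphi(m(y,v))+\varphi(-m(y,v))$ is nonnegative, and their sum over $y$ is now zero for all $v\in H$. Thus $\varphi$ is odd, hence linear, and $\psi$ is differentiable at $0$.

Finally, for any admissible loss differentiable at $0$, symmetry and (5) make every partial derivative at $0$ negative. If $Q\ge3$, then $\varphi(0,1,\dots,1)<0$, so $\psi$ is not flat. □

*Proof of Theorem 3.1:* (a) As in [7], adding the optimality inequalities for $\mathbf f$ and $\mathbf f^i$ shows that the loss of example $i$ under $\mathbf f^i$ is at least its loss under $\mathbf f$. Let $g=\min_qm_q$. If $g\le0$, flatness gives $\psi(m)\ge\psi(m-g\mathbf 1)=\psi(0)$. If $g>0$, then $\psi(m)\le\psi(g\mathbf 1)<\psi(0)$. An example is therefore misclassified exactly when its loss is at least $\psi(0)$, which proves (a).

(b) Since $\psi$ is not flat, symmetry and monotonicity give $\psi(0,t,\dots,t)<\psi(0)$ for some $t>0$. By convexity,

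$$\theta:=-\varphi(0,1,\dots,1)>0.$$

Take two heavy copies each of $(\mathbf a,2)$ and $(\mathbf b-\mathbf a,2)$, two light copies of $(\mathbf c,1)$, and $n=\ell-6$ probes at

$$x_s=\mathbf a+s\mathbf b+s\kappa\mathbf c.$$

We choose $\kappa>0$ below, then $s>0$ small, and then $\rho$ large. The data are separated by a matrix whose second row is $\mathbf a+2\mathbf b$, whose first row is a large multiple of $\mathbf c$, and whose other rows vanish. So Lemma A.1 applies.

Consider first the six examples that are not probes. Each heavy example is classified correctly even after its removal, because its twin remains. By strong convexity, $U^*$ is continuous in $s$. At $s=0$, its third column minimizes $\frac12\|v\|^2+j\varphi(m(1,v))$, where $j\in\{1,2\}$ is the number of copies of $\mathbf c$. By symmetry, the margins of this column are equal. The minimum is negative by (5), so they are positive. Hence all six examples are correct, both in training and under LOO. Let $\mu>0$ denote the common margin for $j=2$.

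Now suppose $k\in\{n-1,n\}$ probes are present. By uniqueness, rows $3,\dots,Q$ of $U^*$ coincide. Write $m=(m_2,m_3,\dots,m_3)$ for its margins at $x_s$. The optimality conditions say that $U^*$ is the projection onto $\mathcal K$ of minus a subgradient of the light terms of $\Phi$. After averaging over permutations of classes $3,\dots,Q$, the probes contribute to this matrix

$$\big[t(e_1-\bar e)+t'(e_1-e_2)\big]x_s^\top,\qquad\bar e=\frac1{Q-2}\sum_{q\ge3}e_q.$$

The numbers $t,t'\ge0$ depend on $s$ and are bounded. They come from a subgradient of the sublinear function $k\varphi$ at $m$, so

$$t\ge k\theta,\qquad tm_3+t'm_2=-k\varphi(m).\tag{9}$$

We claim that, for small $s$, the components of the rows of $U^*$ in the $(\mathbf a,\mathbf b)$ plane are

$$\begin{aligned}
u_1&=(t+t')(\mathbf a+s\mathbf b)-\beta\mathbf a,\\
u_2&=-t'(\mathbf a+s\mathbf b)+\beta\mathbf a+\gamma(\mathbf b-\mathbf a),\\
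u_q&=-\frac{t(\mathbf a+s\mathbf b)+\gamma(\mathbf b-\mathbf a)}{Q-2}\qquad(q\ge3),
\end{aligned}$$

where

$$\gamma=\frac{Qt+2s((Q-2)t'-t)}{3Q-2},\qquad\beta=t'+\frac{t+\gamma}2.$$

Indeed, $\beta,\gamma>0$, and substitution gives $(u_2-u_1)\cdot\mathbf a=0$ and $(u_2-u_q)\cdot(\mathbf b-\mathbf a)=0$. The remaining heavy margins are

$$(u_2-u_q)\cdot\mathbf a=(t-\gamma)\Big(\frac12+\frac1{Q-2}\Big),\qquad (u_2-u_1)\cdot(\mathbf b-\mathbf a)=\gamma-s(t+2t').$$

Both stay above a positive constant as $s\to0$. Condition (8) proves the claim.

It follows that $m_3$ stays above a positive constant, while $m_2=s(\kappa\mu-\gamma+o(1))$. Since $\varphi$ is Lipschitz, (9) gives $tm_3=k\theta m_3+O(s)$. Thus $t\to k\theta$, and

$$\frac{m_2}s\to\kappa\mu-\frac{k\theta Q}{3Q-2}.$$

Choose $\kappa$ so that $\kappa\mu=(n-\frac12)\theta Q/(3Q-2)$. The probes are then misclassified for $k=n$ and classified correctly for $k=n-1$. □

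*Proof of Theorem 3.2:* Take the heavy examples $(z_1,3)$ and $(z_2,2)$, with $z_1=\mathbf a+9\mathbf b$ and $z_2=\mathbf b-\mathbf a$. These inputs are linearly independent, so Lemma A.1 applies. Add one light example $(\kappa\mathbf c,2)$ and $n=\ell-3$ probes at $x=\mathbf a+\mathbf c$.

With $k$ probes and $\beta=k/148$, the nonzero rows of $P$ are

$$p_1=kx-\beta z_1,\qquad p_2=\kappa\mathbf c+2\beta z_2,\qquad p_3=\beta z_1-2\beta z_2.$$

Their scores are $(66\beta,16\beta,66\beta)$ at $z_1$ and $(-156\beta,4\beta,4\beta)$ at $z_2$, which verifies (8). At $x$ the scores are $(2k-\beta,\kappa-2\beta,3\beta)$. Put

$$\kappa=\frac{297(n-1)}{148}+\frac1{296}.$$

For $k=n-1$, the margin of $x$ against class 2 is $-1/296$. Every probe is therefore a LOO error.

For $k=n$, this margin is $2+1/296$, and the other margins also exceed $2=\|x\|^2$. By Lemma A.1(c), the score vector of a scaled probe after deleting its own term, multiplied by $\rho^2$, converges to $\chi\Pi(Px-2e_1)$. All its margins are positive, so $E_{\rm del}$ counts no probe. □

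For Theorem 4.1 we first construct a single cell. A cell has three heavy inputs $z_1,z_2,z_3\in\mathbb R^3$, with labels $1,2,3$, and $N$ possible probes $x_1,\dots,x_N\in\mathbb R^3$. Each of these inputs $x$ has an offset $o(x)\in\mathbb R^Q$, and its score vector is $Ux+o(x)$. For $S\subseteq\{1,\dots,N\}$, the *cell problem* is

$$\min_U\ \tfrac12\Big\|U-e_1\sum_{j\in S}x_j^\top\Big\|^2\quad\text{subject to}\quad m\big(y,Uz_y+o(z_y)\big)\ge0,\quad y=1,2,3.\tag{10}$$

*Lemma A.2:* Let $k,N\ge1$, let $M$ be the number of subsets of $\{1,\dots,N\}$ of size at most $2k$, and let $Q\ge M+3$. There are linearly independent $z_1,z_2,z_3$, probes, and offsets with the following property. Whenever $|S|\le2k$, the solution of (10) has a negative margin at $x_j$ if $j\in S$, and only positive margins at $x_j$ if $j\notin S$.

*Proof:* List the subsets as $S_1,\dots,S_M$, so that $\tau_n=\sum_{j\in S_n}2^j$ is strictly increasing. Assign to each $S_r$ its own class outside $\{1,2,3\}$, called rival $r$. Denote its row by $v_r$, and the first three rows by $u_1,u_2,u_3$. Set

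$$z_1=-\mathbf a,\qquad z_2=\mathbf a+\mathbf b,\qquad z_3=\mathbf c-\mathbf a,\qquad x_j=2^j\mathbf a+s(\mathbf b+\mathbf c).$$

Choose the offsets so that the constraints against rival $r$ read

$$v_r\cdot\mathbf a\ge u_1\cdot\mathbf a+B,\qquad v_r\cdot z_2\le u_2\cdot z_2+\xi_r,\qquad v_r\cdot z_3\le u_3\cdot z_3-\xi'_r.\tag{11}$$

To specify the constants, define $d_n>0$ for $1\le n<M$ by

$$\tau_{n+1}-\tau_n=d_n\Big(M+1+\frac n{1+2n}+\frac{M-n}{1+2(M-n)}\Big).$$

Let $\sigma_n,\xi_n,\xi'_n$ be increasing sequences whose increments from $n$ to $n+1$ are, respectively,

$$d_n,\qquad\frac{d_n}{1+2n},\qquad\frac{d_n}{1+2(M-n)}.$$

Put $\Gamma_n=\sum_r(\xi_n-\xi_r)_+$ and $\Gamma'_n=\sum_r(\xi'_r-\xi'_n)_+$. These depend only on the increments. Take $\sigma_1=\sum_nd_n$, and choose $\xi_1,\xi'_1,B$ so that

$$\sigma_n=\xi_n+2\Gamma_n=\xi'_n-2\Gamma'_n,\qquad \tau_n+B=(M+1)\sigma_n+\Gamma_n-\Gamma'_n\tag{12}$$

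holds for $n=1$. It then holds for every $n$, because

$$\Gamma_{n+1}-\Gamma_n=n(\xi_{n+1}-\xi_n),\qquad\Gamma'_n-\Gamma'_{n+1}=(M-n)(\xi'_{n+1}-\xi'_n).$$

Fix $S=S_n$. Give the three constraints in (11) the multipliers $\beta_r,\gamma_r,\gamma'_r$, where

$$\gamma_r=(\xi_n-\xi_r)_+,\qquad\gamma'_r=(\xi'_r-\xi'_n)_+,\qquad\beta_r=\sigma_n+\gamma_r-\gamma'_r.$$

They are nonnegative, since $\gamma'_r\le\sigma_1$. Stationarity, together with (12), gives

$$\begin{aligned}
u_1&=(\sigma_n-B)\mathbf a+s|S_n|(\mathbf b+\mathbf c),&u_2&=\Gamma_nz_2,\\
v_r&=\sigma_n\mathbf a-\gamma_r\mathbf b-\gamma'_r\mathbf c,&u_3&=\Gamma'_nz_3,
\end{aligned}$$

with all other rows zero. The first constraint in (11) holds with equality. By (12), the other two reduce to $\gamma_r\ge\xi_n-\xi_r$ and $\gamma'_r\ge\xi'_r-\xi'_n$. These hold, with equality whenever the multiplier is positive.

At each input, give every class other than its label and the rivals a very low offset. There are only finitely many sets $S_n$, so all margins against these classes can be made positive. The displayed matrix then solves (10).

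It remains to choose $s$ and the offsets of the rivals at the probes. We have

$$(u_1-v_r)\cdot x_j=-2^jB+2s^2|S_n|+s(\gamma_r+\gamma'_r).$$

The sum $\gamma_r+\gamma'_r$ is zero for $r=n$. Over all pairs $r\ne n$ it has a positive minimum $D$. Take $0<s<D/(8k)$. At $x_j$, let the offset of class 1 minus that of rival $r$ be

$$2^jB-\frac{sD}2\quad\text{if }j\in S_r,\qquad\qquad 2^jB+1\quad\text{if }j\notin S_r.$$

If $j\in S_n$, the margin against rival $n$ is at most $4ks^2-sD/2<0$. If $j\notin S_n$, the margin against every rival is at least $\min(1,sD/2)$. □

*Proof of Theorem 4.1:* Put

$$\eta=\varepsilon/8,\qquad k=\lceil\eta^{-1}\log(3/\eta)\rceil,\qquad N=\lceil2k^2/\eta\rceil,\qquad Q_0=3+(N+1)^{2k}.$$

Apply Lemma A.2, and let $\mathcal T$ be its set of $N+3$ inputs.

The input space consists of $J=\lceil\ell/k\rceil$ orthogonal copies of $\mathbb R^3$, called cells, together with further orthonormal vectors $g_x$ and $g_{x,q}$ for $x\in\mathcal T$ and $q\le Q$. Its dimension is at most $\ell$ for large $\ell$. Let $L$ be a large parameter and let $p_0=\eta/(Q(N+3))$. Before scaling by $\rho$, the distribution has two kinds of examples.

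- *Cell examples.* Each heavy input of $\mathcal T$ has probability $\eta$, and each probe has probability $(1-4\eta)/N$. The chosen input $x$ is placed in a uniformly random cell, and $g_x/L$ is added to it.
- *Offset examples.* Each pair $(x,q)$ has probability $p_0$. It gives a light example with label $q$ and input $\dfrac{L\,o_q(x)}{p_0\ell}\,g_x+g_{x,q}$.

The distribution is linearly separable. To see this, map the cells to zero, $g_x$ to $e_y$ where $y$ is the label of $x$, and $g_{x,q}$ to a large multiple of $e_q$. In particular, Lemma A.1 applies to every sample.

Fix a sample. Let $n_{x,q}$ count its offset examples of type $(x,q)$, and put $\hat o_q(x)=o_q(x)n_{x,q}/(p_0\ell)$. Then $Fg_x=L\hat o(x)+O(1/L)$. In the projection problem, substitute $Pg_x=L\hat o(x)+w_x$. The score vector of $x$ in a given cell becomes

$$P_{\rm cell}\,x+\hat o(x)+w_x/L.$$

In these variables we have a strongly convex quadratic program whose coefficients depend continuously on $1/L$. At $1/L=0$ it splits into one problem per cell, with offsets $\hat o$. It is strictly feasible there, since $z_1,z_2,z_3$ are linearly independent. The solution of a strictly feasible, strongly convex quadratic program is continuous in its coefficients. So, as $L\to\infty$, the scores converge to those of the separate problems.

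Call a cell *good* if it contains all three heavy inputs and at most $2k$ probes, none repeated. The problem for a good cell is (10) with offsets $\hat o$. By the same continuity, the finitely many strict inequalities of Lemma A.2 persist when $\hat o$ lies in a neighborhood of $o$ that does not depend on $\ell$. By the law of large numbers, this happens with probability tending to one, for samples of size $\ell$ or $\ell-1$.

There are finitely many samples of these two sizes. We may therefore choose $L$, and then $\rho$, large enough for all of them. Whenever $\hat o$ is in the required neighborhood, the machine then behaves as follows in each good cell. It misclassifies every observed probe, and it classifies every unobserved probe and every heavy input correctly.

Consider the cell of a given training probe or test example. As $\ell\to\infty$, the numbers of other examples in it converge to Poisson variables. The mean is $\eta k$ for each heavy input and at most $k$ for the probes. The probability that the cell is not good is thus at most

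$$3e^{-\eta k}+\Pr[\mathrm{Poisson}(k)\ge2k]+\frac{2k^2}N+o(1)\le3\eta+o(1),$$

where Chebyshev's inequality bounds the middle term by $1/k$. It follows that

$$\mathbb E\,E_{\rm emp}\ge(1-4\eta)(1-3\eta)-o(1)\ge1-\varepsilon$$

for large $\ell$.

When $\hat o$ is in the required neighborhood, a test error requires an offset example, a cell that is not good, or a probe already observed in its good cell. The expected test error is therefore at most $\eta+3\eta+2k/N+o(1)\le\varepsilon$. The same estimate for samples of size $\ell-1$ bounds $\mathbb E\,E_{\rm loo}$. □

*Proof of Theorem 4.2:* Let $J=\lceil\ell/12\rceil$ and $d=2J$, and take an integer $N\ge\max(2,1/\delta)$. The input space is $\mathbb R^d\times\mathbb R^d$, whose vectors we write as $[u,v]$, extended by orthonormal vectors $c_1,\dots,c_J,h_1,h_2,g_0,g_1,g_2$.

Let $z$ be uniform on the unit sphere of $\mathbb R^d$. Split $\mathbb R^d$ into $J$ coordinate planes. Choose a plane $j$ uniformly, and let $\omega$ be the unit vector in it at an angle drawn uniformly from $\{\pi i/(2N):1\le i\le N\}$. Before scaling by $\rho$, the distribution is as follows.

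| Type | Probability | Input | Label |
|---|---|---|---|
| heavy, family I | $5/12$ | $[z,0]+h_1$ | 2 |
| heavy, family II | $5/12$ | $[-z,z]+h_2$ | 2 |
| light, first load | $1/24$ | $Bh_1+g_1$ | 1 |
| light, second load | $1/24$ | $Bh_2+g_2$ | 3 |
| probe | $1/12$ | $[\omega,\omega/14]+\kappa c_j+\nu g_0$ | 1 |

Here $\kappa^2=\cos(\pi/(2N))/196$, and $\nu>0$ satisfies $\nu^2\ell<1/196-\kappa^2$. The constant $B>0$ is chosen below. The rows $g_0+2Bg_1$, $h_1+h_2$, and $2Bg_2$, with all others zero, separate the distribution.

*Step 1: a typical sample.* Wendel's theorem [11] states that the convex hull of $n$ independent uniform points on the sphere of $\mathbb R^d$ misses the origin with probability $\Pr[\mathrm{Bin}(n-1,\frac12)\le d-1]$. Otherwise the origin is almost surely an interior point. With probability tending to one, each heavy family has at least $0.4\ell$ members, while $d\le\ell/6+2$. So, with probability tending to one, the origin is interior to the hull of the vectors $z$ in each family.

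The expected number of probes that are alone in their plane is

$$\frac\ell{12}\Big(1-\frac1{12J}\Big)^{\ell-1}=\Big(\frac1{12e}+o(1)\Big)\ell,\qquad\text{and}\qquad\frac1{12e}>0.03.$$

Changing one example changes this count by at most two, so its variance is $O(\ell)$.

For $\ell\ge\ell_0(\varepsilon)$ we can therefore choose $r\in(0,1)$ such that the following event has probability at least $1-\varepsilon/2$. Both loads occur, at least $0.03\ell$ probes are alone in their plane, and both hulls contain the ball of radius $r$ about the origin. Set $B=4\ell/r$ and fix a sample in this event.

*Step 2: the projection.* Let $n_1,n_2$ count the two loads. Let $k_j$ count the probes in plane $j$, let $k=\sum_jk_j$, and let $T$ be the sum of the vectors $\omega$ of all the probes. We claim that the nonzero rows of $P$ are

$$\begin{aligned}
p_1&=[3T/7,\,T/14]+\tfrac12n_1Bh_1+n_1g_1+\kappa\textstyle\sum_jk_jc_j+\nu kg_0,\\
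p_2&=[3T/7,\,T/7]+\tfrac12n_1Bh_1+\tfrac12n_2Bh_2,\\
p_3&=[T/7,\,-T/7]+\tfrac12n_2Bh_2+n_2g_2.
\end{aligned}$$

For every unit vector $z$, classes 2 and 1 tie on family I, and classes 2 and 3 tie on family II. All other margins on these families are at least $B/2-\ell>0$. Moreover,

$$P-F=\frac{n_1B}2(e_2-e_1)\big([\bar z_1,0]+h_1\big)^\top+\frac{n_2B}2(e_2-e_3)\big([-\bar z_2,\bar z_2]+h_2\big)^\top,\tag{13}$$

where $\bar z_1=8T/(7n_1B)$ and $\bar z_2=2T/(7n_2B)$. Both vectors have norm at most $2r/7$, so they lie in the respective hulls. This verifies (8).

*Step 3: the light inputs.* The smallest margins of the two loads are $n_1$ and $n_2$, so both are classified correctly. For any probe we have $\omega\cdot T\ge0$, so its margins against classes $q\ge3$ are at least $\nu^2k>0$. If it lies in plane $j$, its margin against class 2 is

$$\nu^2k+\frac1{196}\sum_{\omega'}\Big(\cos\frac\pi{2N}-\omega\cdot\omega'\Big),$$

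where the sum runs over the training probes in that plane. This is negative for a training probe that is alone in its plane. It is positive for every probe absent from the sample. For large $\rho$, the training error is therefore at least $0.03$, and the misclassified light inputs have total probability at most $\ell/(12JN)\le\delta$.

*Step 4: the heavy inputs.* We must show that the ties of Step 2 are resolved correctly for every unit vector $z$, including those not sampled. The other heavy margins are eventually positive, uniformly in $z$, by Lemma A.1(a).

By (7) and Lemma A.1(c),

$$\rho R\sum_{\rm heavy}\alpha_ix_i^\top\to\chi(P-F).$$

Consider the first row of this relation and compare it with (13). The $h_2$ coordinate shows that the contribution of family II tends to zero. The remaining coordinates show that the mean of the vectors $z_i$ in family I, weighted by $\lambda_{i1}$, is eventually well defined and tends to $\bar z_1$. Its norm is therefore eventually at most $r/2$.

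Write the actual margin of class 2 over class 1 on the scaled family I as $\mu(z)=\mu_0+\xi\cdot z$. Let $\mu_i=\mu(z_i)$ and $\mu_*=\min_i\mu_i$. The hull condition gives $\mu_*\le\mu_0-r\|\xi\|$. The weighted mean of the $\mu_i$ is at least $\mu_0-r\|\xi\|/2$. Hence

$$\frac r2\|\xi\|\le\frac{\sum_i\lambda_{i1}(\mu_i-\mu_*)}{\sum_i\lambda_{i1}}.\tag{14}$$

For the Weston–Watkins loss, Lemma A.1(b) gives $\lambda_{i1}<C$ eventually. Then every $\mu_i$ is at least $1$, with equality whenever $\lambda_{i1}>0$. By (14), $\xi=0$, and so $\mu\equiv1$.

For the softmax loss, all margins of the heavy training examples are eventually positive. Therefore

$$\frac CQe^{-\mu_i}\le\lambda_{i1}\le Ce^{-\mu_i}.$$

Since $\lambda_{i1}\to0$, we have $\mu_*\to\infty$. Since $te^{-t}\le1$, (14) gives $\|\xi\|\le2Q\ell/r$. Thus, for large $\rho$, we have $\mu(z)\ge\mu_*-2\|\xi\|>0$ for every unit vector $z$.

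The same argument, applied to the third row, handles family II. Every heavy input is therefore eventually classified correctly.

For each sample in the event of Step 1, both conclusions of the theorem hold for all sufficiently large $\rho$. By Fatou's lemma, some single value of $\rho$ makes them hold with probability at least $1-\varepsilon$. □
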